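# Reaching Feasibility under Almost Perfect Conditioning: Few versus Many Degrees of Freedom in Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the cost of reaching the region of fast local convergence for equality constraints whose Jacobian is 1-Lipschitz and has all singular values in $[1,\kappa]$ on the whole space. The damped Newton method takes $O(R)$ evaluations, where $R$ is the initial violation. We prove that for every fixed $\kappa>1$, however close to 1, the worst-case randomized complexity over all dimensions is $R\exp(-\Theta(\sqrt{\ln R}))$, with constants depending on $\kappa$. The upper bound is attained by a non-monotone method. The lower bound uses many degrees of freedom, and this is necessary: with a fixed number $p$ of them, and $\kappa$ close enough to 1 in terms of $p$, $C_pR^{C_p\sqrt{\kappa-1}}\ln R$ evaluations suffice.

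**Keywords:** Equality Constraints; Non-monotone Methods; Evaluation Complexity; Lower Bounds; Hardy's Inequality

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0, \tag{1}$$

where $h:\mathbb R^n\to\mathbb R^m$ and $m\le n$. The number of degrees of freedom is $p=n-m$.

Trust region methods for (1) are usually analysed under uniform bounds on $A=\nabla h$, on $(A^TA)^{-1}$ and on second derivatives [1,2]. Wu and Zhou [2] work under these assumptions and relax the acceptance test in the spirit of [3], in order to cross curved valleys faster. Their first theorem states that $\|h(x_k)\|\to0$, with no rate. This raises the question of how fast any method, monotone or not, can reach feasibility when the constraints are well conditioned.

Scale $x$ and $h$ so that $A$ is 1-Lipschitz and its singular values lie in $[1,\kappa]$, and let $\|h(x_0)\|\le R$. Newton's method converges quadratically once $\|h\|\le1$. Nesterov [4] and Polyak and Tremba [5] reach this region in $O(R)$ steps. Yudin and Gasnikov [6] recently proved an $\Omega(R)$ lower bound for methods that move in the span of the observed constraint gradients, using a chain construction in the style of [7]. They also report a bound of Shi and Wang that requires regularity only at the query points. The problem class in [6] places no upper bound on $A$, so this does not answer our question.

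One would expect a small $\kappa$ to help a great deal. For $\kappa=1$ the map $h$ is affine, and for $\kappa$ near 1 it is almost affine at every scale (Lemma 1). We show that the benefit depends on the degrees of freedom. Let $Q_p(\kappa,R)$ be the worst-case expected number of evaluations that the best algorithm needs to reach $\|h\|\le1$, and let $Q_\infty=\sup_pQ_p$. With the bounds on $A$ holding on all of $\mathbb R^n$, we prove that for $\kappa>1$ and $R\ge3$

$$cR\exp\Big(-\frac{C\sqrt{\ln R}}{\min\{\kappa-1,1\}}\Big)\le Q_\infty\le CR\exp\Big(-c\min\Big\{\ln R,\sqrt{\frac{\ln R}{\kappa^2-1}}\Big\}\Big), \tag{2}$$

$$Q_p\le C_pR^{C_p\sqrt{\kappa-1}}\ln R\qquad\text{if }\kappa\le1+1/C_p. \tag{3}$$

Thus, as $\kappa\downarrow1$, the exponent of $R$ tends to 0 for each finite $p$, but it stays equal to 1 when $p$ is unrestricted.

The main result is the lower bound in (2). It rests on an explicit smooth function whose gradient has almost constant length everywhere, and whose descent directions can only be discovered slowly. The random rotation used to hide them is the standard one of [8,7]. The upper bound in (2) uses the parallelogram law across scales, as in Bourgain's bound for trees [9] and in Markov convexity [10]. Lemma 1 is in the spirit of John's work on near-isometries [11].

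Section 2 describes two algorithms. Section 3 analyses them and proves the lower bound. Section 4 lists what remains open.

## 2. Algorithms

We write $A(x)=\nabla h(x)\in\mathbb R^{n\times m}$, $N(x)=A(x)(A(x)^TA(x))^{-1}$ and $\beta=\sqrt{\kappa^2-1}$. If $\|h(x)\|>1$, the damped Newton step $-N(x)h(x)/\|h(x)\|$ lowers $\|h\|$ by at least $1/2$.

The first algorithm uses a recursive procedure with a parameter $q\le1/4$. Its argument $a\in\mathbb R^m$ is a unit vector.

**Move$(x,a,\ell)$.** If $\ell=0$, return $\frac14N(x)a$. Otherwise let $d_1=\mathrm{Move}(x,a,\ell-1)$, and with probability $q$ return $2d_1$ at once. In the remaining case let $d_2=\mathrm{Move}(x+d_1,a,\ell-1)$. Return $2d_2$ with conditional probability $q/(1-q)$, and $d_1+d_2$ otherwise.

**Algorithm 1**

Step 1. Set $x=x_0$, $\ell=\lceil\frac12\log_2R\rceil$, $T=2^{\ell-2}$ and $q=\frac14\min\{1,1/(\beta\sqrt\ell)\}$.

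Step 2. While $\|h(x)\|>\max\{1,\kappa^2T\}$, replace $x$ by $x+\mathrm{Move}(x,-h(x)/\|h(x)\|,\ell)$.

Step 3. Take damped Newton steps until $\|h(x)\|\le1$.

Step 2 has no acceptance test. The violation decreases only in expectation.

The second algorithm keeps track of the $p$ tangent directions at large scales. For fixed $x$, put
$$h_T(d)=\frac{h(x+Td)-h(x)}{T}.$$
Let $\delta>0$ be a small constant depending on $p$, and let $\lambda=2^{\lfloor\delta/(2\beta)\rfloor}$. The next procedure takes a unit vector $b$ and returns a vector $d$ and an $n\times p$ matrix $W$.

**Lift$(b,T)$.** If $T\le\delta$, return $d=N(x)b$ and an orthonormal basis $W$ of $\ker A(x)^T$. Otherwise:

(i) Let $(d,W)=\mathrm{Lift}(b,T/\lambda)$. Give $d$ the target $b$, and each column of $W$ the target 0.

(ii) For each of these $p+1$ vectors $v$, let $e$ be its target minus $h_T(v)$. If $e\ne0$, replace $v$ by $v+\|e\|d'$, where $d'$ is the vector returned by $\mathrm{Lift}(e/\|e\|,T/\lambda)$.

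(iii) Orthonormalize the columns of $W$, replace $d$ by $d-WW^Td$, and return $(d,W)$.

**Algorithm 2**

Step 1. Set $x=x_0$.

Step 2. While $T=\|h(x)\|>1$, obtain $d$ from $\mathrm{Lift}(-h(x)/T,T)$ and replace $x$ by $x+Td$.

## 3. Complexity Analysis

**Assumptions**

(H1) $\|A(x)-A(y)\|\le\|x-y\|$ for all $x,y\in\mathbb R^n$.

(H2) For all $x\in\mathbb R^n$, the $m$ singular values of $A(x)$ lie in $[1,\kappa]$, where $\kappa>1$.

(H3) $\|h(x_0)\|\le R$, where $R\ge3$.

Norms are Euclidean or spectral. An evaluation returns $h(x)$ and $A(x)$. Algorithms know $\kappa$ and $R$, may be randomized, and stop after evaluating a point with $\|h\|\le1$. The worst case in $Q_p$ is over all $m\ge1$, with $n=m+p$. The letters $c,C$ denote positive absolute constants.

### 3.1. Lemmas for the algorithms

**Lemma 1.** Assume (H1) and (H2).

(a) For all $x$ and $b$ there is $e$ with $\|e\|\le\|b\|$ and $h(x+e)=h(x)+b$.

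(b) If a random vector $d$ takes finitely many values and has mean zero, then
$$\|\mathbb E\,h(x+d)-h(x)\|\le\beta\,(\mathbb E\|d\|^2)^{1/2}.$$

*Proof.* For (a), follow $x'=N(x)b$ for unit time. For (b), let $a$ be a unit vector, $\sigma^2=\mathbb E\|d\|^2$ and $t=\sigma/\beta$. Choose $e$ as in (a) for $b=ta$. Since $h$ is $\kappa$-Lipschitz,
$$a^T(\mathbb E\,h(x+d)-h(x))\ge t-\kappa\,\mathbb E\|d-e\|\ge t-\kappa\sqrt{t^2+\sigma^2}=-\beta\sigma.\qquad\square$$

**Lemma 2.** Assume (H1) and (H2), and let $T_\ell=2^{\ell-2}$. The call $d=\mathrm{Move}(x,a,\ell)$ makes $(2-q)^\ell$ evaluations on average, and
$$\mathbb E\Big[a^T(h(x+d)-h(x))-\frac{\|d\|^2}{2T_\ell}\Big]\ge\Big(\frac38-4q^2\beta^2\ell\Big)T_\ell.$$

*Proof.* The count is immediate. Call the bracketed quantity the score. For $\ell=0$ it is at least $\frac14-\frac1{32}-\frac18=\frac38T_0$.

For $\ell\ge1$, imagine that $d_2$ is always computed, and put $e=d_2-d_1$. Given $d_1$ and $d_2$, the output is $d_1+d_2\pm e$ with probability $q$ each, and $d_1+d_2$ otherwise. By Lemma 1(b), the perturbation lowers the mean of $a^Th$ by at most $2q\beta\|e\|$. Also
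$$\mathbb E\big[\|d\|^2\mid d_1,d_2\big]=2\|d_1\|^2+2\|d_2\|^2-(1-2q)\|e\|^2.$$
Hence the conditional mean score is at least the sum of the scores of the two subcalls plus
$$\frac{\|e\|^2}{4T_\ell}-2q\beta\|e\|\ge-4q^2\beta^2T_\ell.$$
Induction completes the proof. $\square$

**Lemma 3.** Assume (H1) and (H2). If $\delta$ is small enough in terms of $p$ and $\beta\le\delta^2$, the output of $\mathrm{Lift}(b,T)$ satisfies $\|d\|\le2$ and $\|h_T(d)-b\|\le\delta$.

*Proof.* Here $O(\cdot)$ hides constants depending on $p$. Lemma 1(b) gives
$$\|h_{2T}(v)-h_T(v)\|\le\beta\|v\|. \tag{4}$$
For at most $p+2$ bounded vectors and bounded coefficients we also have
$$h_T\Big(\sum\alpha_iv_i\Big)=\sum\alpha_ih_T(v_i)+O(\beta). \tag{5}$$
When $\sum|\alpha_i|\le1$, this is Lemma 1(b), applied to each pair $\pm v_i$ and to a distribution on the points $0,\pm v_i$. The general case follows from (4), since $h_T(2v)=2h_{2T}(v)$.

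Call an orthonormal family a $T$-frame if $\|h_T(w)\|\le\delta$ for each member $w$. We claim that no $T$-frame has $p+1$ members. Suppose that one does. At scale $T/2$ its residuals are at most $2\delta$. By Lemma 1(a) and (5), moving each vector by at most $2\delta$ reduces them to $O(\beta)$. Orthonormalization has bounded coefficients, so it yields a $T/2$-frame with $p+1$ members. We repeat this until the scale is at most $\delta$. Then $\|A(x)^Tw\|\le2\delta$ for all $p+1$ members. But their span contains a unit vector orthogonal to $\ker A(x)^T$, and (H2) gives $1\le2\delta\sqrt{p+1}$, a contradiction.

We now prove the lemma by induction, together with the statement that $W$ is a $T$-frame. The case $T\le\delta$ follows from (H1). Otherwise, by (4) and the choice of $\lambda$, every vector returned by a subcall has residual at most $2\delta$ at scale $T$. Step (ii) therefore moves each vector by at most $4\delta$, and by (5) leaves a residual $O(\delta^2)$. The residuals are still $O(\delta^2)\le\delta$ after step (iii).

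Finally, take $d^*$ with $h_T(d^*)=b$ and $\|d^*\|\le1$. If $\|d\|>2$, then $u=d-(I-WW^T)d^*$ is orthogonal to $W$, has norm between 1 and 4, and satisfies $h_T(u)=O(\delta^2)$. Adding $u/\|u\|$ to $W$ contradicts the claim. $\square$

### 3.2. Lemmas for the lower bound

Fix a smooth nonincreasing function $\chi$ that equals 1 on $(-\infty,\frac12]$ and 0 on $[1,\infty)$. Let $B$ be large, and set
$$L=\ln B,\qquad 1\le K\le L,\qquad M=\lceil e^{C_0\sqrt{KL}}\rceil,\qquad D=\lceil B^2M\rceil.$$
The absolute constant $C_0$ is fixed in Lemma 5.

For $w=(w_0,\dots,w_{D+1})$ with $\tau=w_{D+1}>0$, define the tail norms $r_i$ by $\rho_i=r_i^2=\sum_{j\ge i}w_j^2$. Define
$$t_0=\frac B{\rho_0},\qquad t_i=t_{i-1}+\frac1{\rho_i},\qquad \nu_i=(\rho_it_i)^{-1/2}\qquad(1\le i\le D).$$
Note that $\nu_i^2=1-t_{i-1}/t_i$. For weights $a_1,\dots,a_D\in[0,1]$, put
$$y_i[a]=\sum_{l=i+1}^Da_lw_l\nu_l\frac{t_i}{t_l},$$
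with $t_{-1}=0$ and $y_{-1}=y_D=y_{D+1}=0$, and
$$\mu_i[a]=\sum_{j=0}^i\frac{y_{j-1}-y_j}{\rho_j}=\sum_{0\le j<i}y_j\Big(\frac1{\rho_{j+1}}-\frac1{\rho_j}\Big)-\frac{y_i}{\rho_i}. \tag{6}$$
For $1\le i\le D$, let
$$\zeta_i=\chi\Big(\frac{t_i}{2BMt_0}\Big),\qquad G_i=\nu_i-\mu_i[\zeta]w_i,\qquad S_i=\sum_{j=1}^iG_j^2,\qquad \chi_i=\chi(S_i/K).$$
The basic function is
$$\Psi(w)=\sum_{i=1}^D\zeta_i\chi_iw_i\nu_i. \tag{7}$$
It is smooth and positively homogeneous of degree one. We use it on the cone $\Sigma=\{w:\|w\|=B\tau\}$. There $t_0=1/(B\tau^2)$ and $\zeta_i=\chi(\tau^2t_i/(2M))$.

The idea is that $G$ is the gradient of the sum without the factors $\chi_i$. These factors stop the sum when the squared gradient has added up to about $K$, which makes the gradient length almost constant. Lemma 5 shows that the sum stops soon after the last nonzero coordinate among $w_1,\dots,w_D$.

**Lemma 4.** Fix the weights $a$, and write $y_i,\mu_i$ for $y_i[a],\mu_i[a]$.

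(a) $\partial_i\sum_la_lw_l\nu_l=a_i\nu_i-\mu_iw_i$, where the first term is absent for $i=0$ and $i=D+1$.

(b) $y_i^2\le\rho_{i+1}/2$ for $0\le i\le D$, and $|\mu_i|\le3/r_i$ for all $i$.

(c) For $0\le b\le k\le D$,
$$\sum_{b<i\le k}\mu_i^2w_i^2\le2+\ln\frac{r_{b+1}}{r_{k+1}}.$$

*Proof.* (a) Regard $\psi=\sum a_lw_l\nu_l$ as a function of the $w_l$ and the $\rho_j$ separately. Then $-2\partial\psi/\partial\rho_0=-y_0/\rho_0$, and for $1\le j\le D$
$$-2\frac{\partial\psi}{\partial\rho_j}=\frac{a_jw_j\nu_j}{\rho_j}-\frac1{\rho_j^2}\sum_{l\ge j}\frac{a_lw_l\nu_l}{t_l}=\frac{y_{j-1}-y_j}{\rho_j}.$$
Now use $\partial_i\rho_j=2w_i$ for $j\le i$.

(b) We have
$$\sum_{l>i}\nu_l^2\frac{t_i^2}{t_l^2}=t_i^2\sum_{l>i}\frac{t_l-t_{l-1}}{t_l^3}\le\frac12, \tag{8}$$
so the Cauchy–Schwarz inequality bounds $y_i$. The bound on $\mu_i$ follows from (6) and
$$\sum_{j<i}r_{j+1}\Big(\frac1{\rho_{j+1}}-\frac1{\rho_j}\Big)\le\frac2{r_i}. \tag{9}$$

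(c) Let $\eta_i=\sum_{0\le j\le i}y_j(1/\rho_{j+1}-1/\rho_j)$. Then $\eta_i=\mu_i+y_i/\rho_{i+1}$ and $\eta_{i-1}=\mu_i+y_i/\rho_i$. Hence
$$\rho_{i+1}\eta_i^2-\rho_i\eta_{i-1}^2=-\mu_i^2w_i^2+y_i^2\Big(\frac1{\rho_{i+1}}-\frac1{\rho_i}\Big)\le-\mu_i^2w_i^2+\ln\frac{r_i}{r_{i+1}}.$$
Sum over $i$, and note that $\rho_{b+1}\eta_b^2\le2$ by (b) and (9). $\square$

Part (c) is an inequality of Hardy type. The next proof depends on the coefficient of its logarithm being exactly 1.

**Lemma 5.** If $C_0$ is large enough, then on $\Sigma$ the inequality $S_k<K$ implies $\tau^2t_k<M$, and hence $\zeta_k=1$. Moreover $S_D\ge K$.

*Proof.* Put $\varrho_i=\tau r_{i+1}t_i$. Then $\varrho_0\le1$ and $\tau^2t_k\le\varrho_k$, so we may assume that $\varrho_k>L$. Choose $b\le k$ with $\varrho_{b-1}\le L$ and $\varrho_i>L$ for $b\le i\le k$. Then $\varrho_b\le L+1$, and $\nu_i^{-2}=\rho_it_i\ge\varrho_{i-1}>L$ for $b<i\le k$.

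Let $V=\sum_{b<i\le k}\nu_i^2$ and $\Lambda=\ln(r_{b+1}/r_{k+1})\le L$. Since $\nu_i=G_i+\mu_i[\zeta]w_i$, Lemma 4(c) gives $\sqrt V\le\sqrt K+\sqrt{2+\Lambda}$. Also
$$\ln\frac{t_k}{t_b}=-\sum_{b<i\le k}\ln(1-\nu_i^2)\le\Big(1+\frac1L\Big)V.$$
Therefore
$$\ln\varrho_k\le\ln(L+1)+\Big(1+\frac1L\Big)V-\Lambda\le C\sqrt{KL},$$
with $C$ independent of $C_0$. The last assertion follows from $\tau^2t_D\ge\tau^2D/\rho_0\ge M$. $\square$

**Lemma 6.** Let a dot denote the derivative along a unit vector $v\in\mathbb R^{D+2}$. Then $\sum_{i=1}^D\rho_i\dot G_i^2\le C$.

*Proof.* Write $y_i,\mu_i$ for $y_i[\zeta],\mu_i[\zeta]$. Split the indices into the intervals $I_s=\{i:2^s\le r_i<2^{s+1}\}$, $s\in\mathbb Z$. On each of them $\sum w_i^2/\rho_i\le4$. Define
$$\gamma(s)=\sum_{s'}2^{-|s-s'|/2}\|v_{I_{s'}}\|,$$
and write $\gamma_i=\gamma(s)$ for $i\in I_s$. Then $\sum_s\gamma(s)^2\le C$ and $\gamma(s')\le2^{|s-s'|/2}\gamma(s)$.

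*The derivatives of $\rho$ and $t$.* Put $P_i=\sum_{j\ge i}w_jv_j$, so that $|P_i|\le Cr_i\gamma_i$. Let $\theta_i=\dot\rho_i/\rho_i=2P_i/\rho_i$ and $\bar\theta_i=-\dot t_i/t_i$. Then
$$\bar\theta_0=\theta_0,\qquad\bar\theta_i=(1-\nu_i^2)\bar\theta_{i-1}+\nu_i^2\theta_i,$$
and
$$|\theta_{j+1}-\theta_j|\le\frac{2|w_jv_j|}{\rho_j}+C\gamma_{j+1}\Big(\frac1{r_{j+1}}-\frac1{r_j}\Big).$$
Summing over one interval $I_s$ at a time gives
$$\max_{j\le i}\big(|\theta_j|+|\bar\theta_j|\big)+\sum_{j<i}|\theta_{j+1}-\theta_j|\le\frac{C\gamma_i}{r_i}. \tag{10}$$

*The derivative of $\nu$.* Let $\Delta_i=|\theta_i-\bar\theta_i|$, so that $|\dot\nu_i|=\nu_i\Delta_i/2$. The recursion for $\bar\theta_i$ implies
$$(1+\nu_i^2)\Delta_i\le\Delta_{i-1}+|\theta_i-\theta_{i-1}|.$$
By (10), $\sum_{j\le i}\nu_j^2\Delta_j\le C\gamma_i/r_i$ and $\Delta_i\le C\gamma_i/r_i$. Hence $\sum_{i\in I_s}\rho_i\dot\nu_i^2\le C\gamma(s)^2$.

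*The derivative of $y$.* We have $\dot y_i=-\bar\theta_iy_i+Y_i$, where
$$Y_i=t_i\sum_{l>i}\frac{g_l\nu_l}{t_l},\qquad g_l=\zeta_lv_l+w_l\Big(\dot\zeta_l+\zeta_l\frac{\dot\nu_l}{\nu_l}+\zeta_l\bar\theta_l\Big).$$
We set $g_0=0$ and $Y_{-1}=0$. By (10), $|g_l|\le|v_l|+C\gamma_l|w_l|/r_l$, so $\|g\|\le C$. For $b<j$,
$$Y_b-Y_j=\sum_{b<l\le j}g_l\nu_l\frac{t_b}{t_l}-\Big(1-\frac{t_b}{t_j}\Big)Y_j.$$
Since $\sum_{l>j}\nu_l^2t_j/t_l\le1$, we have $Y_j^2\le t_j\sum_{l>j}g_l^2/t_l$. Together with (8), this gives
$$(Y_b-Y_j)^2\le\sum_{b<l\le j}g_l^2+2(t_j-t_b)\sum_{l>j}\frac{g_l^2}{t_l}.$$
Over any family of disjoint intervals $(b,j]$, the right sides sum to at most $3\|g\|^2$. For $I_s=\{b+1,\dots,b'\}$ let $O_s=\max_{b\le j\le b'}|Y_b-Y_j|$, with $O_s=0$ if $I_s$ is empty. Then $\sum_sO_s^2\le C$.

*The derivative of $\mu$.* Differentiating (6) gives
$$\dot\mu_i=\sum_{j\le i}\frac{Y_{j-1}-Y_j}{\rho_j}-\sum_{j<i}\bar\theta_jy_j\Big(\frac1{\rho_{j+1}}-\frac1{\rho_j}\Big)-\sum_{j<i}y_j\Big(\frac{\theta_{j+1}}{\rho_{j+1}}-\frac{\theta_j}{\rho_j}\Big)+\frac{(\theta_i+\bar\theta_i)y_i}{\rho_i}.$$
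By (9), (10) and $|y_j|\le r_{j+1}$, the last three terms are at most $C\gamma_i/\rho_i$ in absolute value. For the first term, sum by parts on each interval. For $i\in I_s$ we obtain
$$\rho_i|\dot\mu_i|\le C\gamma(s)+C\sum_{s'\ge s}4^{s-s'}O_{s'},$$
and this bound is square summable in $s$.

The lemma now follows from
$$r_i\dot G_i=r_i\dot\nu_i-r_i\mu_iv_i-\rho_i\dot\mu_i\,\frac{w_i}{r_i}.\qquad\square$$

**Lemma 7.** Let $\Gamma=(0,\chi_1G_1,\dots,\chi_DG_D,0)$. On $\Sigma$,
$$\|\nabla\Psi-\Gamma\|\le C,\qquad\Big|\,\|\Gamma\|^2-K\int_0^1\chi^2\Big|\le C.$$

*Proof.* We have $|G_i|\le4$ and $S_D\ge K$. So $\|\Gamma\|^2$ is a Riemann sum, with mesh at most 16, of the monotone function $\chi(\cdot/K)^2$. This proves the second claim.

By Lemma 5, the factors $\zeta_i$ in (7) can be ignored when computing $\nabla\Psi$. First hold the $\chi_i$ fixed. Then (7) equals
$$\sum_k(\chi_k-\chi_{k+1})\psi_k,\qquad\psi_k=\sum_{l\le k}w_l\nu_l.$$
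The weights are nonnegative, sum to at most 1, and vanish unless $S_k<K$. Fix such a $k$.

For $1\le i\le k$ we have $\partial_i\psi_k-G_i=\mu_i[\zeta1_{>k}]w_i$. Since $y_j[\zeta1_{>k}]=y_k[\zeta]\,t_j/t_k$ for $j\le k$, (6) gives $|\mu_i[\zeta1_{>k}]|\le r_{k+1}/\rho_i$. These differences therefore have squared norm at most $\rho_{k+1}\sum_{i\le k}w_i^2/\rho_i^2\le1$.

For $i>k$ we have $\partial_i\psi_k=-\mu_k[1_{\le k}]w_i$, and these entries have norm at most 3. Also $|\partial_0\psi_k|\le3$. Hence the gradient with the $\chi_i$ fixed is within 7 of $\Gamma$.

The remaining part of the derivative along a unit vector is
$$\sum_l\dot\chi_lw_l\nu_l=\frac2K\sum_{j:\,S_j<K}G_j\dot G_jV_j,\qquad V_j=\sum_{l\ge j}\chi'(S_l/K)\,w_l\nu_l.$$
Only indices with $S_l<K$ contribute to $V_j$. Since $\nu_l\le|G_l|+3|w_l|/r_l$ and $\sum_{l\ge j}w_l^2/r_l\le2r_j$, we get $|V_j|\le C\sqrt K\,r_j$. By Lemma 6 and the Cauchy–Schwarz inequality, the remaining part is at most $C$. $\square$

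We next make $\Psi$ ignore very small coordinates, and transfer it to $\mathbb R^n$. Let $\omega(u)=u^2(1-\chi(|u|/(2\xi)))$, where $0<\xi\le1/(2\sqrt D)$. Define $\Psi_\xi$ by the formulas used for $\Psi$, but with
$$\rho_i=\tau^2\Big(1+\sum_{j=i}^D\omega(w_j/\tau)\Big)\qquad(i\ge1).$$
For a matrix $U$ with orthonormal columns $u_1,\dots,u_D\in\mathbb R^n$, put
$$w_0=\big(B^2-1+\|x-UU^Tx\|^2\big)^{1/2},\qquad w_i=u_i^Tx,\qquad\tau=\Big(1+\frac{\|x\|^2}{B^2-1}\Big)^{1/2}.$$
Then $w(x)\in\Sigma$. Define
$$F(x)=B\tau(x)-\Psi_\xi(w(x)).$$

**Lemma 8.** If $\xi$ is small enough in terms of $B$ and $K$, then $F\in C^\infty(\mathbb R^n)$, $F(0)=B$, and the following hold.

(a) $\big|\,\|\nabla F\|-(K\int_0^1\chi^2)^{1/2}\big|\le C$ everywhere.

(b) $\|\nabla^2F\|\le L^{C_1}$ everywhere, for an absolute constant $C_1$.

(c) Suppose that $|w_j(x)|<\xi\tau(x)$ for $k<j\le D$. Then near $x$ the function $F$ is unchanged if the $w_j$ with $k+2M<j\le D$ are replaced by 0, keeping $\tau$ and $\rho_0=B^2\tau^2$. If also $k+2M\le B/L^2$, then $F(x)\ge B/2$.

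*Proof.* (a) As $\xi\to0$, $\nabla\Psi_\xi\to\nabla\Psi$ uniformly on the compact set $\Sigma\cap\{\tau=1\}$, and so on $\Sigma$ by homogeneity. Apply Lemma 7, together with $\|\nabla w_0\|\le1$ and $\|\nabla(B\tau)\|\le2$.

(b) Differentiate along a line with unit direction $v$. At the point considered, put $e_l=|w_l|/r_l+|u_l^Tv|$. Telescoping gives
$$\sum_{l=1}^D\frac{w_l^2}{\rho_l}\le2L+1,\qquad\sum_{l=1}^D\nu_l^2\le\ln\frac{t_D}{t_0}\le CL. \tag{11}$$
Hence $\sum(e_l+\nu_l)^2\le CL$.

Write $\phi\in[P,i]$ if $|\phi|\le L^CP$ and $|\phi'|,|\phi''|\le L^CP/r_i$. Since the $r_i$ are nonincreasing and at least 1, we have $[P,i]\subset[P,l]$ for $l\ge i$. The classes also respect sums and products.

The bounds $|\omega'(u)|\le C|u|$, $|\omega''|\le C$ and $\|x\|\le B\tau$ give $|\rho_i'|,|\rho_i''|\le Cr_i$. So each of $\rho_i^{\pm1}$, $t_i^{\pm1}$ and $\nu_i$ lies in the class with index $i$ and with $P$ equal to its own value. Also $\zeta_i\in[1,i]$ and $w_l\in[r_le_l,l]$.

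The $l$th term of $y_i$ lies in $[r_le_l\nu_l,l]\subset[r_ie_l\nu_l,i]$, so $y_i\in[r_i,i]$. For $j\ge1$,
$$y_{j-1}-y_j=\zeta_jw_j\nu_j-\nu_j^2(y_j+\zeta_jw_j\nu_j)\in[r_j(e_j\nu_j+\nu_j^2),j].$$
We obtain in turn $\mu_i\in[1/r_i,i]$, $G_i\in[\nu_i+e_i,i]$ and $S_i,\chi_i\in[1,i]$. The $l$th term of $\Psi_\xi$ thus lies in $[r_le_l\nu_l,l]$, and summing gives $|\Psi_\xi''|\le L^C$. The Hessian of $B\tau$ is bounded by $C/B$.

(c) Near $x$ we have $\rho_j=\tau^2$ for $j>k$. Hence $\tau^2t_l\ge l-k$, and $\zeta_l=0$ for $l>k+2M$. This proves the first claim. For the second, (11) gives
$$|\Psi_\xi|\le t_0^{-1/2}\sum_{l\le k+2M}\frac{|w_l|}{r_l}\le\tau\sqrt{B(k+2M)(2L+1)}\le\frac{B\tau}2,$$
since $B$ is large. $\square$

### 3.3. Main theorems

**Theorem 1.** Let $\kappa>1$, $R\ge3$, $\varepsilon=\min\{\kappa-1,1\}$ and
$$k=\big\lfloor R\exp(-C\sqrt{\ln R}/\varepsilon)\big\rfloor,$$
where $C$ is a suitable absolute constant. Let $m\ge1$, and let $n-m$ be large enough in terms of $\kappa$ and $R$. For every randomized algorithm there is a $C^\infty$ map $h$ satisfying (H1)–(H3) such that, with probability at least $9/10$, the first $k$ evaluation points all have $\|h\|\ge R/2$. This holds even if each evaluation returns the derivatives of all orders.

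*Proof.* We may take $x_0=0$. We may also take $m=1$, since further constraints of the form $x_j=0$ can be added on new variables.

Let $B=R/(\ln R)^{C_1}$ and $K=C_2/\varepsilon^2$, with $C_2$ a large absolute constant. If $R$ is bounded or $K>L$, a large $C$ makes $k=0$, so we exclude these cases. By Lemma 8(a), there is $g\ge1$ with $g\le\|\nabla F\|\le\kappa g$ everywhere. Set
$$h(x)=\frac RB\,F\Big(\frac{Bx}{Rg}\Big).$$
Then $h(0)=R$, $1\le\|\nabla h\|\le\kappa$, and $\|\nabla^2h\|\le BL^{C_1}/R\le1$. It remains to show that the first $k_0=\lfloor B/(2ML^2)\rfloor$ evaluations of $F$ are likely to have $F\ge B/2$, because $k_0\ge k$ for large $C$.

Choose $U$ uniformly at random. Let $F_j$ be the function obtained from $F$ by replacing $w_i$ with 0 for $2Mj<i\le D$, as in Lemma 8(c). It depends only on $u_1,\dots,u_{2Mj}$. Run the algorithm, answering its $j$th query $x^j$ with $F_j$.

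Then $x^j$ is determined by the random seed and $u_1,\dots,u_{2M(j-1)}$. Given these, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n-D$. Since $\|x^j\|\le B\tau(x^j)$, Chebyshev's inequality gives
$$\Pr\big(|u_i^Tx^j|\ge\xi\tau(x^j)\big)\le\frac{B^2}{\xi^2(n-D)}\qquad\big(i>2M(j-1)\big).$$
For large $n$, with probability at least $9/10$ none of these events occurs for $j\le k_0$. In that case Lemma 8(c) shows that $F_j=F$ near $x^j$. The run then coincides with the true run, and $F(x^j)\ge B/2$ for all $j\le k_0$. Some fixed $U$ achieves this probability. $\square$

**Theorem 2.** Under (H1)–(H3), Algorithm 1 reaches $\|h\|\le1$ in at most
$$32Re^{-q\ell/2}+\kappa^2\sqrt R+3$$
expected evaluations. Consequently the upper bound in (2) holds.

*Proof.* Consider one pass of Step 2, with step $d$. Put $a=-h(x)/\|h(x)\|$ and $e=h(x+d)-h(x)$. Since $\|e\|\le\kappa\|d\|$ and $\|h(x)\|\ge\kappa^2T$,
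$$\|h(x+d)\|\le\|h(x)\|-a^Te+\frac{\|e\|^2}{2\|h(x)\|}\le\|h(x)\|-a^Te+\frac{\|d\|^2}{2T}.$$
We have $4q^2\beta^2\ell\le1/4$, so by Lemma 2 each pass lowers $\|h\|$ by at least $T/8$ in conditional expectation. By optional stopping, the expected number of passes is at most $8R/T$. They cost at most $(8R/T)(2-q)^\ell\le32Re^{-q\ell/2}$ evaluations on average. Step 3 takes at most $2\max\{1,\kappa^2T\}$ steps, and $T\le\sqrt R/2$.

If $\kappa\le R^{1/8}$, this gives the bound in (2), because $q\ell=\frac14\min\{\ell,\sqrt\ell/\beta\}$. Otherwise that bound has order $R$, and the damped Newton method attains it. $\square$

**Theorem 3.** For each $p\ge0$ there is $C_p$ with the following property. Under (H1)–(H3), if $n-m=p$ and $\kappa\le1+1/C_p$, then Algorithm 2 reaches $\|h\|\le1$ in at most $C_pR^{C_p\sqrt{\kappa-1}}\ln R$ evaluations.

*Proof.* By Lemma 3, each pass multiplies $\|h\|$ by at most $\delta$, so there are $O(\ln R)$ passes. Each call of Lift makes at most $p+2$ subcalls and $p+1$ evaluations. The depth of the recursion is at most $\lceil\ln(R/\delta)/\ln\lambda\rceil$, and $\ln\lambda\ge c\delta/\beta$. Hence a pass costs at most $C_pR^{C_p\beta}$ evaluations. Finally, $\beta\le2\sqrt{\kappa-1}$ for $\kappa\le2$. $\square$

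Theorem 1 also bounds from below the cost of finding approximate Kuhn–Tucker points of (1), since such points must be nearly feasible. It has a consequence for unconstrained minimization as well.

**Corollary.** Fix $\kappa>1$. Consider functions $f\ge0$ on spaces of unrestricted dimension, with $f(x_0)\le R$, $\|\nabla f\|\le\kappa$ and a 2-Lipschitz gradient. As $R\to\infty$, every randomized algorithm needs $R^{1-o(1)}$ evaluations in the worst case to find a point with $\|\nabla f\|<1$.

*Proof.* Take $f=\phi\circ h$, with the scalar $h$ of Theorem 1. Here $\phi$ is smooth and convex, $\phi=0$ on $(-\infty,0]$, $\phi'=1$ on $[R/2,\infty)$, and $\phi''\le4/R$. For $R\ge4\kappa^2$ this $f$ lies in the class, and $\|\nabla f\|\ge1$ wherever $h\ge R/2$. The proof of Theorem 1 gives $h\ge R/2$ at the evaluation points. $\square$

Thus the lower bound of [7] for functions with Lipschitz gradient keeps its exponent even when the tolerance is 99% of a global bound on the gradient.

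## 4. Conclusions

For every fixed $\kappa>1$ and unrestricted dimensions, reaching feasibility under (H1)–(H3) has randomized complexity $R\exp(-\Theta(\sqrt{\ln R}))$. A non-monotone method improves on the linear bound by an unbounded factor, but no method improves its exponent, even when the constraint gradients are almost orthonormal. With a fixed number of degrees of freedom, the exponent tends to zero as $\kappa\downarrow1$.

Two questions remain open. First, the dependence on $\kappa$ in (2) is not tight. The cost is still $R^{1-o(1)}$ when $(\kappa-1)\sqrt{\ln R}\to\infty$, and a power of $R$ is saved when $(\kappa-1)\ln R$ is bounded. We have not located the transition between these ranges. Second, Theorem 3 needs $\kappa$ close to 1 in terms of $p$. We do not know whether finitely many degrees of freedom always give an exponent below 1.
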